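\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\mathop{\rm grad}}
\newcommand{\Id}{{\rm Id}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\title{On the local large deviation principle for families
with a meromorphic or holonomic transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{Z_T\}_{T\ge0}$ be random vectors in $\R^d$, and let $G$ be the
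Fourier--Laplace transform of their distributions in both time and space.
Suppose that $G$ is holonomic, which means that it satisfies sufficiently
many linear differential equations with entire coefficients. We prove that
$Z_T/T$ then satisfies the local large deviation principle (with a possibly
identically infinite rate function) if and only if a mild condition of
regularity in~$T$ is met. That condition always holds for processes with
bounded increments. No smoothness or even existence of a limiting
log-moment generating function is assumed, no moments are needed, and the
rate function may be non-convex. The transform is holonomic whenever it
converges on an open set and extends meromorphically to $\C^{1+d}$, and
whenever it is given by a convergent D-finite power series. As corollaries
we obtain the large deviation principle for time-regular families governed
by entire families of compact operators, with no positivity or
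irreducibility assumptions, and for translation-invariant finite-range
unitary quantum walks on $\Z^d$ with finitely supported initial states.
We also show that the neighbourhood growth rate of the coefficients of a
convergent D-finite series exists as a limit in every direction.

\bigskip\noindent
{\em Key words and phrases}: local large deviation principle,
G\"artner--Ellis theorem, non-convex rate function, Tauberian theorem,
holonomic system, D-finite series, quantum walk.

\bigskip\noindent
{\em AMS 2020 Subject Classification}: Primary 60F10; secondary 40E05,
05A16, 32C38.
\end{abstract}

\section{Introduction and the main results}

A basic task of large deviation theory is to deduce the exponential decay
rates of probabilities from information about their transforms. The
standard tool is the G\"artner--Ellis theorem (\cite{Ga77,El84}; see also
Section~2.3 in~\cite{DeZe09}). It yields the large deviation principle
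(LDP) when the normalised log-moment generating functions converge to an
essentially smooth limit which is finite near the origin. It gives no full
lower bound when the limit has corners, and it never produces a non-convex
rate function. We will show that a different property of the transform,
shared by many explicitly solvable models, guarantees the existence of the
rate function in these cases as well.

Let $\{Z_T\}_{T\ge0}$ be random vectors in $\R^d$, and put $\ze_T:=Z_T/T$
for $T>0$. The parameter $T$ runs either over $\Z_+=\{0,1,\ldots\}$ or over
$[0,\infty)$; in the second case the distribution of $Z_T$ is assumed to be
measurable in~$T$. We write $(\al)_\ep$ for the open Euclidean ball of
radius $\ep$ centred at~$\al$, and $\sk{\cdot}{\cdot}$ for the scalar
product, extended bilinearly to complex vectors.

\begin{Def}\label{def_lldp}
The family $\{\ze_T\}$ satisfies the {\em local LDP\/} (LLDP) with the rate
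function $D:\R^d\to[0,\infty]$ if, for every $\al\in\R^d$,
\[
\lim_{\ep\searrow0}\liminf_{T\to\infty}\frac1T\ln\pr(\ze_T\in(\al)_\ep)
=\lim_{\ep\searrow0}\limsup_{T\to\infty}\frac1T\ln\pr(\ze_T\in(\al)_\ep)
=-D(\al).
\]
\end{Def}

This is the notion used in \cite{BoMo10,Bo26}, except that we do not
exclude the degenerate case $D\equiv\infty$. The function $D$ is lower
semicontinuous. The LLDP implies the usual lower bound for open sets and
upper bound for compact sets. For an exponentially tight family it implies
the LDP with a good rate function (Theorem~4.1.11 and Lemma~1.2.18
in~\cite{DeZe09}).

K.~Borovkov~\cite{Bo26} recently freed the local problem from integrability
assumptions by considering the limit
\begin{equation}\label{wsff}
A(\mu):=\lim_{T\to\infty}\frac1T\ln\exn\big(e^{\sk{\mu}{Z_T}};\,|\ze_T|\le M_T\big),
\end{equation}
where $M_T\to\infty$ slowly enough. He proved that the LLDP with
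$D\not\equiv\infty$ implies the existence of this limit, and that the
existence of an essentially smooth limit implies the LLDP, with $D$ the
Legendre--Fenchel transform of~$A$. Essential smoothness is also assumed in
the conditional version of this result in~\cite{BoBo26}. The following
example shows that, without smoothness, the function $A$ may not carry
enough information to decide whether the LLDP holds.

\begin{Example}\label{Ex_1}
Let $Z_T:=\sigma\max\{T-\tau,0\}$, $T\in\Z_+$, where $\sigma=\pm1$ is a
symmetric random sign and $\tau\ge1$ is an independent integer-valued delay
with $\pr(\tau=1)>0$. Whatever the distribution of $\tau$, one has
$A(\mu)=|\mu|$.

(i) If $\pr(\tau=k)=2^{-k}$, $k\ge1$, then the LLDP holds with the
non-convex rate function equal to $(1-|\al|)\ln2$ on $[-1,1]$ and to
$\infty$ elsewhere.

(ii) Let $\pr(\tau=2^k)=c\,e^{-R2^k}$, $k\ge0$, where $R>0$ and $c$ is the
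normalising constant. For $\ep<1/3$, the probability
$\pr(|\ze_T|<\ep)=\pr(\tau>(1-\ep)T)$ is $e^{-RT+o(T)}$ along $T=2^k$ and
$e^{-4RT/3+o(T)}$ along $T=3\cdot2^k$. So the LLDP fails.
\end{Example}

The two cases can be told apart by transforming in time as well as in
space. Define the {\em space-time measure\/} of the family by
\[
\nu(dT,dz):=dT\,\pr(Z_T\in dz)\quad\mbox{on }\R^{1+d},
\]
where $dT$ is the counting measure on $\Z_+$ or the Lebesgue measure on
$[0,\infty)$. Its transform is
\[
G(\la,\mu):=\int e^{\la T}\,\exn e^{\sk{\mu}{Z_T}}\,dT .
\]
This is the function that renewal equations, transfer operators and
combinatorial decompositions usually deliver first. In Example~\ref{Ex_1},
with $f(z):=\exn z^\tau$,
\begin{equation}\label{G_ex}
G(\la,\mu)=\frac{1-f(e^\la)}{1-e^\la}
+\frac{f(e^\la)}2\Big(\frac1{1-e^{\la+\mu}}+\frac1{1-e^{\la-\mu}}\Big).
\end{equation}
The real domain of convergence is $\{\la+A(\mu)<0\}$ in both cases. The
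difference lies outside that domain: $G$ extends meromorphically to $\C^2$
in case~(i), whereas in case~(ii) the series $f$ is lacunary.

Our condition covers meromorphic transforms, but also allows branching and
does not require any exponential moments. We state it for an arbitrary
non-zero Borel measure $\nu\ge0$ on $\R^m$ such that
$\int e^{\sk{\theta^0}{y}}\nu(dy)<\infty$ for some $\theta^0\in\R^m$.
The function
\[
G(\theta):=\int e^{\sk{\theta}{y}}\nu(dy)
\]
is then bounded and continuous on $\theta^0+i\R^m$. For a space-time
measure one has $m=1+d$ and $\theta=(\la,\mu)$, and the choice
$\theta^0=(-1,0)$ is always available.

Consider differential operators with entire coefficients
$a_\beta:\C^m\to\C$, and their principal symbols:
\begin{equation}\label{oper}
L=\sum_{|\beta|\le k}a_\beta(\theta)\,\partial_\theta^\beta,\qquad
p_L(\theta,\xi):=\sum_{|\beta|=k}a_\beta(\theta)\,\xi^\beta,
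\end{equation}
where $k$ is the order of~$L$. We write $LG=0$ if this equation holds in
the sense of distributions in $v\in\R^m$ after the substitution
$\theta=\theta^0+iv$, $\partial_\theta=-i\partial_v$.

\begin{Def}\label{def_hol}
The {\em real characteristic set\/} of $\nu$ is the closed set
\[
\Lambda:=\{(\theta,\xi)\in\R^m\times\R^m:\ p_L(\theta,\xi)=0
\mbox{ for all $L$ such that }LG=0\}.
\]
We call $\nu$ and $G$ {\em holonomic\/} if, for some choice of $\theta^0$,
the set $\Lambda$ has zero $(m+1)$-dimensional Hausdorff measure.
\end{Def}

The name comes from the theory of holonomic systems~\cite{Ka03}, where the
complex characteristic variety is required to have dimension~$m$. We only
need to control its real points.

Since $G$ averages over time, one more condition is required for
conclusions at a fixed time. For instance, $Z_T=(-1)^TT$ has a meromorphic
transform and does not satisfy the LLDP.

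\begin{Def}\label{def_reg}
The family $\{\ze_T\}$ is {\em time-regular\/} if, for any $\al\in\R^d$ and
$\ep>0$, there is a $\de>0$ such that, for all large enough $T$ and all
$T'\in[T,(1+\de)T]$,
\begin{equation}\label{reg}
\pr(\ze_T\in(\al)_\ep)\le e^{\ep T}\,\pr(\ze_{T'}\in(\al)_{2\ep})+e^{-T/\ep}.
\end{equation}
\end{Def}

\begin{Rem}\label{rem_reg}
For a discrete time process it suffices that, for some $c<\infty$ and
$p>0$,
\[
\pr\big(|Z_{T+1}-Z_T|\le c\,\big|\,Z_0,\ldots,Z_T\big)\ge p
\quad\mbox{a.s. for all }T.
\]
Indeed, take $\de$ with $(c+|\al|)\de\le\ep$ and $\de\ln(1/p)\le\ep$, and
require all increments between $T$ and $T'$ to have length at most~$c$.
In particular, processes with bounded increments are time-regular. So are
continuous time processes with $|Z_{T'}-Z_T|\le c(1+|T'-T|)$.
\end{Rem}

We say that $\mu$ is a {\em subgradient\/} of $D$ at $\al$ (in the proximal
sense) if $D(\al)<\infty$ and, for some $c<\infty$ and all $\al'$ close
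to~$\al$,
\begin{equation}\label{subgr}
D(\al')\ge D(\al)+\sk{\mu}{\al'-\al}-c|\al'-\al|^2 .
\end{equation}
The points at which subgradients exist are dense in the graph of $D$ over
$\{D<\infty\}$, as one sees by minimising $D(\al')+c|\al'-\al|^2$ over
$\al'$ and letting $c\to\infty$.

Our main result is as follows.

\begin{Theorem}\label{t1}
Assume that the space-time measure of $\{Z_T\}$ is holonomic.

{\rm(i)} The family $\{\ze_T\}$ satisfies the LLDP if and only if it is
time-regular.

{\rm(ii)} In that case, if $\mu$ is a subgradient of the rate function $D$
at $\al$, then
\[
\big((\la,\mu),(1,\al)\big)\in\Lambda,\quad\mbox{where }
\la:=D(\al)-\sk{\mu}{\al}.
\]
\end{Theorem}

It will be derived from a multidimensional Tauberian theorem in which
positivity of the measure is the only Tauberian condition.

\begin{Theorem}\label{t2}
Let $\nu\ge0$ be a holonomic measure on $\R^m$. There is a lower
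semicontinuous function $I:\R^m\to(-\infty,\infty]$, with $I(cx)=cI(x)$ for
$c>0$, such that, for every $x\in\R^m$,
\begin{equation}\label{taub}
\lim_{\ep\searrow0}\liminf_{t\to\infty}\frac1t\ln\nu\big(t(x)_\ep\big)
=\lim_{\ep\searrow0}\limsup_{t\to\infty}\frac1t\ln\nu\big(t(x)_\ep\big)=-I(x).
\end{equation}
If $\theta$ is a subgradient of $I$ at $x$, then $(\theta,x)\in\Lambda$.
\end{Theorem}

In applications one seldom has to find the differential equations, because
results of Kashiwara supply them for two large classes. Recall that a power
series is {\em D-finite\/} if its partial derivatives of all orders span a
finite-dimensional space over the rational functions. All rational and
algebraic series are D-finite. We call a function on a Euclidean space
{\em piecewise analytic\/} if the space can be partitioned into finitely
many connected real-analytic submanifolds, on each of which the function is
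either analytic or identically infinite.

\begin{Theorem}\label{t3}
Let $\nu\ge0$ be a non-zero measure on $\R^m$.

{\rm(i)} If $G$ is finite on a non-empty open subset of $\R^m$ and extends
to a meromorphic function on $\C^m$, then $\nu$ is holonomic. Moreover, if
$(\theta,\xi)\in\Lambda$ and $\xi\ne0$, then $\theta$ is a singular point
of~$G$. If, near $\theta$, all singular points of $G$ lie on a hypersurface
$\{Q=0\}$ with $Q$ holomorphic and $\grad Q(\theta)\ne0$, then $\xi$ is
proportional to $\grad Q(\theta)$.

{\rm(ii)} If $\nu$ is concentrated on $\Z_+^m$ and the series
$\sum_k\nu(\{k\})w^k$ is D-finite and converges near the origin, then $\nu$
is holonomic and the function $I$ in~\eqref{taub} is piecewise analytic.
So is its restriction to any affine subspace.
\end{Theorem}

\begin{Rem}
Continuation to the whole of $\C^m$ cannot be replaced by continuation to
any prescribed distance beyond the domain of convergence. In
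Example~\ref{Ex_1}(ii) the increments are bounded and~\eqref{G_ex} is
meromorphic for ${\rm Re}\,\la<R$, where $R$ is as large as we please, yet
the LLDP fails.
\end{Rem}

We turn to applications. The spectral approach to the G\"artner--Ellis
theorem needs a smooth leading eigenvalue, which is normally obtained from
positivity and irreducibility of a transfer operator. For the LDP itself,
compactness and analyticity turn out to be enough.

\begin{Cor}\label{c1}
Let $\{\ze_T\}$ be time-regular and
\[
\exn e^{\sk{\mu}{Z_T}}=\ell(\mu)\big(K(\mu)^Tu(\mu)\big),\qquad
\mu\in\R^d,\ T\in\Z_+,
\]
where the $K(\mu)$ are compact operators on a complex Banach space, the
$u(\mu)$ are vectors and the $\ell(\mu)$ are bounded linear functionals,
all three being entire functions of $\mu\in\C^d$. Then $\{\ze_T\}$
satisfies the LDP with a good rate function~$D$.

If $\mu$ is a subgradient of $D$ at $\al$, then $e^{\sk{\mu}{\al}-D(\al)}$
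is an eigenvalue of $K(\mu)$. If this eigenvalue is algebraically simple
and $e^{A_*(\cdot)}$ is its analytic branch, with $A_*(\mu)$ real, then
\begin{equation}\label{legendre}
\al=\grad A_*(\mu),\qquad D(\al)=\sk{\mu}{\al}-A_*(\mu).
\end{equation}
\end{Cor}

Relations~\eqref{legendre} are the familiar Legendre formulae, but the
eigenvalue need not be the leading one. Multiple eigenvalues also matter.
In Example~\ref{Ex_1}(i) the eigenvalues are $e^\mu$, $e^{-\mu}$ and $1/2$.
The whole segment $0<\al<1$ corresponds to $\mu=-\ln2$, where two of them
cross at the value $1/2$, while the leading eigenvalue is~$2$.
Touchette~\cite{To10} showed for a solvable spin model that such
``metastable branches'' can give the non-convex part of a rate function.
For non-irreducible Markov chains, non-convex rate functions have been
obtained by subadditive arguments that use the positivity of the kernel;
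see~\cite{Da26} and the references there. Corollary~\ref{c1} requires no
Markov structure.

The second application concerns the neighbourhood exponential rate, a basic
quantity in analytic combinatorics in several variables~\cite{PWM24}.

\begin{Cor}\label{c2}
Let $\sum_{k\in\Z_+^m}a_kw^k$ be a non-zero D-finite series with complex
coefficients that converges near the origin. Put
$a(t,x,\ep):=\max\{|a_k|:|k-tx|<\ep t\}$, with $\max\varnothing:=0$. Then,
for every $x\in\R^m$,
\[
\lim_{\ep\searrow0}\liminf_{t\to\infty}\frac1t\ln a(t,x,\ep)
=\lim_{\ep\searrow0}\limsup_{t\to\infty}\frac1t\ln a(t,x,\ep),
\]
and the common value is a piecewise analytic function of~$x$.
\end{Cor}

Much finer asymptotics are known under geometric assumptions on the
singularities and the direction (see~\cite{PWM24}, and~\cite{BMP22} for
poles on hyperplane arrangements). Directional growth has also been studied
under concavity assumptions, which hold for irreducible
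automata~\cite{GrQu23}. We know of no earlier result covering all
directions for all rational series.

The third application is to quantum walks. Let $U$ be a unitary operator on
$\ell^2(\Z^d;\C^q)$ of the form $(U\psi)(x)=\sum_{s\in S}U_s\psi(x-s)$,
where $S\subset\Z^d$ is finite and the $U_s$ are $q\times q$ matrices.

\begin{Cor}\label{c3}
Let $\psi_0$ be a finitely supported unit vector and
$\pr(Z_T=x)=|(U^T\psi_0)(x)|^2$, $x\in\Z^d$, $T\in\Z_+$. Then $\{\ze_T\}$
satisfies the LDP with a good piecewise analytic rate function.
\end{Cor}

For two-state walks on the line, large deviation asymptotics were found by
Sunada and Tate~\cite{SuTa12}. In arbitrary dimension, Cedzich, Joye,
Werner and Werner~\cite{CJWW24} proved, for a wider class of dynamics, an
upper bound with a convex rate function. They do not treat lower bounds,
and they note that the set of limiting velocities need not be convex.

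The next two examples indicate the size of the holonomic class.

\begin{Example}
Let $\pr(Z_T=k)=k!\,(T-k)!/(T+1)!$ for $1\le k\le T$, the remaining mass
being at zero. Then
\[
\sum_{T\ge0}z^T\exn w^{Z_T}=F(zw,z)-F(z,z)+\frac1{1-z},\qquad
F(x,y):=-\frac{\ln[(1-x)(1-y)]}{x+y-xy},
\]
which is D-finite. By Stirling's formula,
$D(\al)=-\al\ln\al-(1-\al)\ln(1-\al)$ on $[0,1]$. This function is strictly
concave. Hence Theorem~\ref{t1} cannot be obtained by splitting a family
into finitely many parts with convex rate functions.
\end{Example}

\begin{Example}
For the Cauchy process, $G(\la,iv)=(|v|-\la)^{-1}$ is not even
differentiable. Nevertheless
$(\la\partial_\la+\mu\partial_\mu+1)G=0$ and
$\partial_\la^2[(\la^2+\mu^2)G]=0$. The symbols $\la\xi_1+\mu\xi_2$ and
$(\la^2+\mu^2)\xi_1^2$ have a two-dimensional set of common real zeros.
So $G$ is holonomic, although $\exn|Z_T|=\infty$ for $T>0$.
\end{Example}

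\begin{Rem}
Theorem~\ref{t1} does not contain the G\"artner--Ellis theorem, which makes
no analyticity assumptions. Also, its part~(ii) lists the candidates for
$D$ but does not say which branch is realised at a given point. The rate
function is determined by the limit formula~\eqref{I_formula} below.
\end{Rem}

The proof of Theorem~\ref{t2} uses Gaussian tilts of $\nu$. The fact that
their limits determine a non-convex rate function is known: it belongs to
the circle of ideas of Bryc's theorem~\cite{Br90} and the Gaussian
ensemble~\cite{CETT05}. The difficulty is that these tilts can rarely be
evaluated (cf.\ Section~5.1 in~\cite{To10}). We prove that the limits exist
without evaluating them. First, the differential equations force the tilted
distributions to concentrate near a section of~$\Lambda$. This step adapts
the principle that semiclassical solutions concentrate on the
characteristic set (see e.g.~\cite{Ma02}). For almost every tilt, the
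rescaled radius is then confined to a nowhere dense set. Second, a
monotonicity argument shows that the radius cannot cross a gap in that set
downwards, and so it must converge.

\section{Proof of Theorem~\ref{t2}}

Replacing $\nu(dy)$ by $c\,e^{\sk{\theta^0}{y}}\nu(dy)$ translates
$\Lambda$ by $(-\theta^0,0)$ and subtracts $\sk{\theta^0}{x}$ from $I(x)$.
So we assume in this section that $\theta^0=0$ and that $\nu$ is a
probability measure.

For $\eta\in\R^m$ and real $n\ge1$, put
\[
H_\eta(n):=\int e^{\sk{\eta}{y}-|y|^2/(2n)}\nu(dy)\in(0,\infty).
\]
This function is non-decreasing in $n$, so $H_\eta(n)\ge H_\eta(1)>0$.
Let $Y_n$ have the distribution
\[
\pr(Y_n\in dy)=H_\eta(n)^{-1}e^{\sk{\eta}{y}-|y|^2/(2n)}\nu(dy),
\]
and put $X_n:=Y_n/n$. Set $N:=(|\eta|+2)^2$. For $|x|>N$ one has
$\sk{\eta}{x}-|x|^2/2\le-|x|$, and therefore
\begin{equation}\label{tail}
\exn\big(|X_n|^2;\,|X_n|>N\big)\le H_\eta(1)^{-1}\sup_{s>N}s^2e^{-ns}\to0,
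\qquad n\to\infty.
\end{equation}
Finally, introduce the closed sets
\[
\Lambda_\eta:=\{x\in\R^m:(\eta-x,x)\in\Lambda\},\qquad
S_\eta:=\{|x|:x\in\Lambda_\eta\}.
\]

\begin{Lemma}\label{l1}
For any $\eta\in\R^m$ and any closed set $C\subset\R^m$ disjoint from
$\Lambda_\eta$, one has $\pr(X_n\in C)\to0$ as $n\to\infty$.
\end{Lemma}

\begin{proof}
Put $\rho:=(|\eta|^2+4)^{1/2}$. Fix a smooth compactly supported function
$\chi:\R^m\to[0,1]$ equal to one on $\{|v|\le\rho\sqrt m\}$, and let
\[
g_n(\theta):=(n/2\pi)^{m/2}\exp\{n\sk{\theta-\eta}{\theta-\eta}/2\},
\qquad\theta\in\C^m.
\]

{\em Step 1.} We show that, for any entire function $b$, as $n\to\infty$,
\begin{equation}\label{key}
\int G(iv)\chi(v)b(iv)g_n(iv)\,dv
=H_\eta(n)\big[\exn\big(b(\eta-X_n);\,|X_n|\le N\big)+o(1)\big].
\end{equation}
By Fubini's theorem the left-hand side equals $\int J_n(y/n)\,\nu(dy)$,
where
\[
J_n(x):=\int\chi(v)b(iv)g_n(iv)e^{in\sk{v}{x}}dv.
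\]
As $H_\eta(n)\ge H_\eta(1)$, it suffices to prove that, uniformly in
$x\in\R^m$,
\begin{equation}\label{Jn}
J_n(x)=e^{n(\sk{\eta}{x}-|x|^2/2)}\big(b(\eta-x)+o(1)\big)\ind(|x|\le N)
+O(e^{-n}).
\end{equation}

For $\theta=u+iv$ with $u,v\in\R^m$,
\begin{equation}\label{modulus}
\big|g_n(\theta)e^{n\sk{\theta}{x}}\big|
=(n/2\pi)^{m/2}e^{n(h_x(u)-|v|^2/2)},\qquad
h_x(u):=\frac{|u-\eta|^2}2+\sk{u}{x}.
\end{equation}
If $|x|\le N$, let $u_x:=\eta-x$, which is the minimum point of $h_x$.
If $|x|>N$, let $u_x:=-x/|x|$; then
\begin{equation}\label{far}
h_x(u_x)\le(|\eta|+1)^2/2-N\le-2.
\end{equation}
In both cases $|u_x|\le|\eta|+N$ and, by convexity,
$h_x\le h_x(0)=|\eta|^2/2$ on the segment $[0,u_x]$. Hence
\begin{equation}\label{small}
\big|g_n(u+iv)e^{n\sk{u+iv}{x}}\big|\le n^{m/2}e^{-2n}
\quad\mbox{for }u\in[0,u_x],\ |v|\ge\rho .
\end{equation}

Choose orthonormal coordinates with $u_x$ on the first axis, and let
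$V:=[-\rho,\rho]^m$ in these coordinates. Then $\chi=1$ on $V$ and
$|v|\ge\rho$ outside $V$. By~\eqref{small}, restricting the integral
$J_n(x)$ to $V$ changes it by $O(e^{-n})$. Next, use Cauchy's theorem in
the first coordinate to move the domain of integration from $iV$ to
$u_x+iV$. On the two connecting sides $|v|\ge\rho$, so by~\eqref{small}
they contribute $O(e^{-n})$. All the points involved lie in a bounded
subset of $\C^m$ that does not depend on~$x$, and $b$ is bounded there.
Thus, uniformly in~$x$,
\[
J_n(x)=\int_Vb(u_x+iv)\,g_n(u_x+iv)\,e^{n\sk{u_x+iv}{x}}dv+O(e^{-n}).
\]
For $|x|>N$ the last integral is $O(e^{-n})$ by~\eqref{modulus}
and~\eqref{far}. For $|x|\le N$, completing the square shows that it equals
\[
e^{n(\sk{\eta}{x}-|x|^2/2)}(n/2\pi)^{m/2}\int_Vb(\eta-x+iv)e^{-n|v|^2/2}dv.
\]
Since $b$ is uniformly continuous on bounded sets, \eqref{Jn} follows.

{\em Step 2.} Let $L$ be an operator~\eqref{oper} with $LG=0$. Define the
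entire functions
\[
q(\theta):=p_L(\theta,\eta-\theta),\qquad
q^*(\theta):=\overline{q(\bar\theta)}.
\]
Applying the distribution $LG$ to the test function
$\chi(v)q^*(iv)g_n(iv)$ gives
\[
\int G(iv)\sum_{|\beta|\le k}(-\partial_\theta)^\beta
\big[a_\beta\,q^*\chi\,g_n\big]\,dv=0,
\qquad\theta=iv,\ \partial_\theta=-i\partial_v .
\]
The terms in which $\chi$ is differentiated vanish for $|v|<\rho$. Since
$|G(iv)|\le1$, they contribute $O(n^{k+m/2}e^{-2n})$ by~\eqref{small}.
As $-\partial_{\theta_j}g_n=n(\eta_j-\theta_j)g_n$, the other terms add up
to
\[
\chi\,g_n\Big(n^kqq^*+\sum_{j<k}n^jb_j\Big),
\]
where the $b_j$ are entire functions that do not depend on~$n$. Divide by
$n^kH_\eta(n)$ and apply~\eqref{key} to $qq^*$ and to each~$b_j$. For real
$x$ one has $(qq^*)(\eta-x)=|p_L(\eta-x,x)|^2$, so we obtain
\begin{equation}\label{L2}
\exn\big(|p_L(\eta-X_n,X_n)|^2;\,|X_n|\le N\big)\to0 .
\end{equation}

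By the definition of $\Lambda_\eta$ and compactness, there are finitely
many operators $L_j$ with $L_jG=0$ such that $\sum_j|p_{L_j}(\eta-x,x)|^2$
is bounded away from zero on $C\cap\{|x|\le N\}$. The lemma now follows
from~\eqref{L2}, Chebyshev's inequality and~\eqref{tail}.
\end{proof}

\begin{Lemma}\label{l2}
If $S_\eta$ has empty interior, then there is an $r\in S_\eta$ such that
$n^{-1}\ln H_\eta(n)\to r^2/2$ as $n\to\infty$.
\end{Lemma}

\begin{proof}
Fix $a>0$ with $a\notin S_\eta$. We claim that $f(n):=\pr(|X_n|>a)$ tends
either to zero or to one.

Choose $\gamma>1$ such that $[a/\gamma,\gamma a]\cap S_\eta=\varnothing$.
By Lemma~\ref{l1},
\[
\pi(n):=\pr(a/\gamma\le|X_n|\le\gamma a)\to0.
\]
For $n'\ge n$, the distribution of $Y_{n'}$ has a density with respect to
that of $Y_n$ which is proportional to $\exp\{(1/n-1/n')|y|^2/2\}$. This is
a non-decreasing function of $|y|$, so $|Y_{n'}|$ stochastically dominates
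$|Y_n|$. Consequently,
\begin{equation}\label{mono}
f(n')\ge\pr(|Y_{n'}|>\gamma an)\ge\pr(|Y_n|>\gamma an)\ge f(n)-\pi(n),
\qquad n\le n'\le\gamma n.
\end{equation}

The errors $\pi(n)$ could accumulate under iteration, so we need a second
bound. Put $w(s):=\exp\{(1-1/\gamma)s^2/(2n)\}$. Then
\[
\pr(|Y_{\gamma n}|\le an)
=\frac{\exn(w(|Y_n|);\,|Y_n|\le an)}{\exn w(|Y_n|)}
\le\frac{w(an)}{w(\gamma an)\,\pr(|Y_n|>\gamma an)},
\]
and $w(an)/w(\gamma an)=e^{-cn}$ with $c:=(1-1/\gamma)(\gamma^2-1)a^2/2>0$.
The left-hand side is $\pr(|X_{\gamma n}|\le a/\gamma)$. Hence, whenever
$f(n)>\pi(n)$,
\begin{equation}\label{boost}
1-f(\gamma n)\le\frac{e^{-cn}}{f(n)-\pi(n)}+\pi(\gamma n).
\end{equation}

Suppose that $\limsup f(n)>2\de$ for some $\de\in(0,1/4)$. Choose $n_0$
such that $f(n_0)\ge2\de$ and, for all $n\ge n_0$,
\[
\pi(n)\le\de,\qquad e^{-cn}/\de+\pi(\gamma n)\le1/2.
\]
By~\eqref{boost} and induction, $f(\gamma^jn_0)\ge1/2\ge2\de$ for all
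$j\ge1$. Using~\eqref{boost} again, we get $f(\gamma^jn_0)\to1$, and then
$f(n)\to1$ by~\eqref{mono}. This proves the claim.

The admissible values of $a$ are dense in $(0,\infty)$, the limit of $f$ is
non-increasing in~$a$, and by~\eqref{tail} it is zero for $a>N$. So $|X_n|$
converges in probability to a constant~$r$, and $r\in S_\eta$ by
Lemma~\ref{l1}. In view of~\eqref{tail},
\[
\frac{d}{dn}\ln H_\eta(n)=\frac{\exn|Y_n|^2}{2n^2}
=\frac12\exn|X_n|^2\to\frac{r^2}2 .
\]
Integration in $n$ completes the proof.
\end{proof}

{\em Existence of the Gaussian limits.} The map
\[
\Phi(\theta,\xi):=(\theta+\xi,|\xi|)
\]
from $\R^{2m}$ to $\R^{m+1}$ is Lipschitz. Since $\nu$ is holonomic,
$\Phi(\Lambda)$ has zero Lebesgue measure. Its section over $\eta$ is
$S_\eta$. By Fubini's theorem, $S_\eta$ is a null set for almost
all~$\eta$, and for these $\eta$ Lemma~\ref{l2} gives the limit
\begin{equation}\label{B}
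B(\eta):=\lim_{n\to\infty}\frac1n\ln H_\eta(n),\qquad
\big(\eta,\sqrt{2B(\eta)}\,\big)\in\Phi(\Lambda).
\end{equation}
The functions $n^{-1}\ln H_\eta(n)$ are finite and convex in $\eta$, and
they converge on a dense set. Hence the limit $B(\eta)$ exists for
all~$\eta$ and is a finite convex, thus continuous, function (Theorem~10.8
in~\cite{Ro70}).

\medskip
{\em Proof of~\eqref{taub}.} For $x\in\R^m$ and $\kappa>0$, put
\[
W(t):=\int e^{-\kappa t|y/t-x|^2/2}\nu(dy)
=e^{-\kappa t|x|^2/2}H_{\kappa x}(t/\kappa).
\]
Then $t^{-1}\ln W(t)\to-I_\kappa(x)$, where
\begin{equation}\label{I_formula}
I_\kappa(x):=\frac{\kappa|x|^2}2-\frac{B(\kappa x)}\kappa,
\quad\mbox{and we set}\quad I(x):=\sup_{\kappa>0}I_\kappa(x).
\end{equation}
The function $I$ is lower semicontinuous, and $I\ge0$ because $W\le1$.
For any $\ep>0$,
\[
e^{-\kappa t\ep^2/2}\,\nu\big(t(x)_\ep\big)\le W(t)
\le\nu\big(t(x)_\ep\big)+e^{-\kappa t\ep^2/2}.
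\]
The first inequality gives
$\limsup t^{-1}\ln\nu(t(x)_\ep)\le-I_\kappa(x)+\kappa\ep^2/2$. Letting
$\ep\searrow0$ and optimising over $\kappa$, we get the upper bound
in~\eqref{taub}. If $I(x)<\infty$, choose $\kappa$ with
$\kappa\ep^2/2>I(x)$. The second inequality then gives
\[
\liminf_{t\to\infty}t^{-1}\ln\nu\big(t(x)_\ep\big)\ge-I_\kappa(x)\ge-I(x).
\]
This proves~\eqref{taub}, which in turn implies that $I(cx)=cI(x)$ for
$c>0$.

\medskip
{\em Subgradients.} Let $\theta$ be a subgradient of $I$ at~$x$. Since
$I\ge0$, we can choose $c>0$ so large that
\[
I(x')\ge I(x)+\sk{\theta}{x'-x}-c|x'-x|^2\quad\mbox{for all }x'\in\R^m .
\]
Put $\kappa:=2c+2$, $\eta:=\theta+\kappa x$ and
$\phi(x'):=\sk{\eta}{x'}-\kappa|x'|^2/2$. Then
\[
\phi(x')-I(x')\le\phi(x)-I(x)-|x'-x|^2 .
\]
With $t=\kappa n$ one has $H_\eta(n)=\int e^{t\phi(y/t)}\nu(dy)$.
By~\eqref{taub}, this integral is at least $e^{t(\phi(x)-I(x)+o(1))}$.
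Fix $\ep\in(0,1)$, and take $M>1$ such that $\phi(x')\le\phi(x)-I(x)-1$ for
$|x'-x|>M$. Cover the compact set $\{\ep\le|x'-x|\le M\}$ by finitely many
small balls and apply the upper bound in~\eqref{taub} to each of them.
This shows that the part of the integral over $\{|y/t-x|\ge\ep\}$ is at
most $e^{t(\phi(x)-I(x)-\ep^2+o(1))}$.

Hence $X_n=\kappa Y_n/t\to\kappa x$ in probability. Lemma~\ref{l1}, which
holds for every~$\eta$, yields $\kappa x\in\Lambda_\eta$, that is,
$(\theta,\kappa x)\in\Lambda$. The symbols $p_L$ are homogeneous in~$\xi$,
so $(\theta,x)\in\Lambda$. Theorem~\ref{t2} is proved. \hfill$\Box$

\section{Proofs of Theorems~\ref{t1} and~\ref{t3}}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $I$ be the function given by Theorem~\ref{t2} for the space-time
measure~$\nu$. Since $\nu(t(x)_\ep)\le2\ep t+1$, one has $I\ge0$.

(i) Assume that the family is time-regular. We will prove the LLDP with
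$D(\al):=I(1,\al)$. Fix $\al$ and $\ep\in(0,1)$, and take $\de\le\ep$ as in
Definition~\ref{def_reg}.

{\em Upper bound.} The set $\{(s,z):1\le s\le1+\de,\ |z-s\al|<2\ep s\}$ is
contained in the ball $(x)_{c\ep}$, where $x:=(1,\al)$ and $c:=|\al|+5$.
Average~\eqref{reg} over $T'\in[T,(1+\de)T]$. For large $T$ this interval
has $dT$-measure at least one, and so
\[
\pr(\ze_T\in(\al)_\ep)\le e^{\ep T}\nu\big(T(x)_{c\ep}\big)+e^{-T/\ep}.
\]
The upper bound in Definition~\ref{def_lldp} follows from~\eqref{taub}.

{\em Lower bound.} We may assume that $D(\al)<1/(2\ep)$. The open set
\[
O:=\{(s,z):(1+\de)^{-1}<s<1,\ |z-s\al|<\ep s\}
\]
contains a point $s(1,\al)$ with $s<1$, at which $I$ equals
$sD(\al)\le D(\al)$. By~\eqref{taub},
$\nu(T'O)\ge e^{-T'(D(\al)+o(1))}$ as $T'\to\infty$. Therefore, for every
large $T'$, there is a $T$ with $T'/(1+\de)<T<T'$ and
\[
\pr(\ze_T\in(\al)_\ep)\ge e^{-T'(D(\al)+o(1))}.
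\]
The term $e^{-T/\ep}\le e^{-T'/(2\ep)}$ is negligible in comparison, so
\eqref{reg} gives
\[
\pr(\ze_{T'}\in(\al)_{2\ep})\ge e^{-T'(D(\al)+\ep+o(1))}.
\]
It remains to let $\ep\searrow0$.

{\em Necessity.} Suppose that the LLDP holds with some rate function~$D$,
and let $b$ be the infimum of $D$ over the closure of $(\al)_\ep$.
If $b>1/\ep$, then \eqref{reg} follows from the upper bound for compact
sets. Otherwise, for all large $T$ and all $T'\ge T$,
\[
\pr(\ze_T\in(\al)_\ep)\le e^{-T(b-\ep/3)},\qquad
\pr(\ze_{T'}\in(\al)_{2\ep})\ge e^{-T'(b+\ep/3)},
\]
and \eqref{reg} holds once $\de(b+\ep/3)\le\ep/3$.

(ii) By homogeneity and~\eqref{subgr}, for $(s,z)$ close to $(1,\al)$,
\[
I(s,z)=sD(z/s)\ge\la s+\sk{\mu}{z}-c|z-s\al|^2/s,
\]
with equality at $(1,\al)$. So $(\la,\mu)$ is a subgradient of $I$ at
$(1,\al)$, and the assertion follows from Theorem~\ref{t2}.
\end{proof}

For Theorem~\ref{t3} we need the following published results. Here
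$\mathcal O$ denotes the sheaf of holomorphic functions and $\mathcal D$
the sheaf of differential operators with holomorphic coefficients.

\begin{enumerate}
\item[(F1)] If $Q\not\equiv0$ is holomorphic on a connected open set
$\Omega\subset\C^m$, then $\mathcal O[1/Q]$ is a coherent
$\mathcal D$-module whose characteristic variety
$\mathcal V\subset\Omega\times\C^m$ is a complex analytic set of
dimension~$m$ (Kashiwara~\cite{Ka78}). For a section $G$ of this module,
the characteristic variety of the submodule $\mathcal DG$ is contained
in~$\mathcal V$. It consists of the points $(\theta,\xi)$ at which the
principal symbols of all germs at $\theta$ of operators annihilating $G$
vanish (Chapter~2 in~\cite{Ka03}).

\item[(F2)] If $F$ is a D-finite series in $m$ variables, then the
principal symbols of the operators with polynomial coefficients that
annihilate $F$ have as their common zero set an algebraic subset of
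$\C^{2m}$ of dimension at most~$m$ (also due to Kashiwara; see Section~1.4
in~\cite{SST00}).

\item[(F3)] The real field with the exponential function and restricted
analytic functions is o-minimal and admits analytic cell decomposition
(van den Dries and Miller~\cite{DrMi94}). In particular, functions
definable in this structure are piecewise analytic.
\end{enumerate}

We also use the following observation. A complex analytic set of dimension
at most $m$ is a countable union of graphs of holomorphic maps, defined on
open subsets of coordinate subspaces of dimension at most~$m$. The real
points of such a graph lie over real points of the subspace. Hence the real
points of the set have zero $(m+1)$-dimensional Hausdorff measure.

\begin{proof}[Proof of Theorem~\ref{t3}]
(i) Take $\theta^0$ in the open set on which $G$ is finite. Then $G$ is
holomorphic near $\theta^0+i\R^m$. So any operator~\eqref{oper} that
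annihilates the meromorphic extension satisfies $LG=0$ in our sense.

We first pass from local operators to global ones. Write $G=P_0/Q_0$ with
$P_0,Q_0$ entire. The operators of order at most $k$ that annihilate $G$
form the sheaf of relations between the entire functions
$Q_0^{k+1}\partial^\beta G$, $|\beta|\le k$. This sheaf is coherent by
Oka's theorem. By Cartan's Theorem~A, its stalks are generated by its
global sections (Chapter~VII in~\cite{Ho90}). Thus every germ of an
operator of order $k$ annihilating $G$ has the form $\sum_jh_jL_j$, where
the $h_j$ are holomorphic germs and the $L_j$ are operators~\eqref{oper} of
order at most $k$ with $L_jG=0$.

It follows that if $(\theta,\xi)\in\Lambda$, then the principal symbol of
every such germ at $\theta$ vanishes at $(\theta,\xi)$. By~(F1),
\begin{equation}\label{incl}
\Lambda\cap(\Omega\times\C^m)\subset\mathcal V
\quad\mbox{whenever $G$ is a section of $\mathcal O[1/Q]$ on $\Omega$.}
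\end{equation}
Taking $\Omega=\C^m$ and $Q=Q_0$, we see that $\nu$ is holonomic.

If $G$ is holomorphic near $\theta$, apply~\eqref{incl} with $Q=1$. Then
$\mathcal V=\{\xi=0\}$. If the singular points of $G$ near $\theta$ lie on
a smooth hypersurface $\{Q=0\}$, then $G$ is locally a section of
$\mathcal O[1/Q]$. In local coordinates with $w_1=Q$, this module is
generated by $1/w_1$, which is annihilated by $w_1\partial_1+1$ and
$\partial_2,\ldots,\partial_m$. So the non-zero covectors in $\mathcal V$
are multiples of $dw_1=dQ$, as asserted.

(ii) Let $F(w):=\sum_k\nu(\{k\})w^k$, so that $G(\theta)=F(e^\theta)$;
exponentials and products of vectors are understood coordinatewise. Choose
$\theta^0$ such that $e^{\theta^0}$ lies inside a polydisc of convergence.
Substitute $w_j=e^{\theta_j}$ and
$\partial_{w_j}=e^{-\theta_j}\partial_{\theta_j}$. An operator with
polynomial coefficients and principal symbol $p(w,\xi)$ then becomes an
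operator with entire coefficients and principal symbol
$p(e^\theta,e^{-\theta}\xi)$. If $\mathcal V$ is the algebraic set
from~(F2), we obtain
\[
\Lambda\subset\Lambda':=\{(\theta,\xi)\in\R^{2m}:
(e^\theta,e^{-\theta}\xi)\in\mathcal V\}.
\]
The set $\Lambda'$ is a diffeomorphic image of a set of real points
of~$\mathcal V$. So it has zero $(m+1)$-dimensional Hausdorff measure, and
$\nu$ is holonomic.

Now make the reduction to $\theta^0=0$ from Section~2, translating
$\Lambda'$ accordingly. The set $\Sigma:=\Phi(\Lambda')\subset\R^{m+1}$ is
definable in the structure from~(F3) and has zero Lebesgue measure. It is
closed, since $\Phi$ is proper. By~\eqref{B} and continuity, $\Sigma$
contains the whole graph of $r:=\sqrt{2B}$.

Take a cell decomposition of $\R^{m+1}$ compatible with~$\Sigma$. Over each
open cell of the induced decomposition of $\R^m$, the set $\Sigma$ consists
of the graphs of finitely many continuous definable functions
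$f_1<\cdots<f_l$, because $\Sigma$ has empty interior. The cell is
connected and $r$ is continuous, so $r$ coincides there with one of
the~$f_j$. The finitely many open cells have a dense union. Hence the graph
of $r$ is the closure of a definable set, and so is definable.
By~\eqref{I_formula}, $I$ is definable, and so are its restrictions to
affine subspaces. It remains to apply~(F3).
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c1}]
On the non-empty open set where $e^\la\|K(\mu)\|<1$,
\[
G(\la,\mu)=\ell(\mu)\big((\Id-e^\la K(\mu))^{-1}u(\mu)\big).
\]
We check that the right-hand side is meromorphic on $\C^{1+d}$. At any
point $(\la_0,\mu_0)$, the operator $\Id-e^{\la_0}K(\mu_0)$ is Fredholm of
index zero. So there is an operator $F$ of finite rank such that
$R:=(\Id-e^\la K(\mu)+F)^{-1}$ exists and is holomorphic near that point.
Then $\Id-e^\la K(\mu)=(\Id-FR)R^{-1}$. Inverting $\Id-FR$ reduces to
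inverting its restriction to the range of~$F$, which is a finite matrix
with holomorphic entries. The determinant of this matrix is not identically
zero, because the non-zero eigenvalues of $K(\mu_0)$ are isolated.

Thus $G$ is meromorphic, and it is singular only at points where $e^{-\la}$
is an eigenvalue of $K(\mu)$. Theorems~\ref{t3}(i) and~\ref{t1}(i) give the
LLDP. For every $\mu$, the expectation $\exn e^{\sk{\mu}{Z_T}}$ grows at
most exponentially in~$T$. By Chebyshev's inequality the family is
exponentially tight, so the LDP holds with a good rate function.

Let $\mu$ be a subgradient of $D$ at $\al$, and put
$\la:=D(\al)-\sk{\mu}{\al}$. By Theorems~\ref{t1}(ii) and~\ref{t3}(i),
$(\la,\mu)$ is a singular point of $G$, so $e^{-\la}$ is an eigenvalue of
$K(\mu)$. If it is algebraically simple, the nearby singular points lie on
the hypersurface $\{\la'+A_*(\mu')=0\}$. Then $(1,\al)$ is proportional to
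$(1,\grad A_*(\mu))$, which gives~\eqref{legendre}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
The series $\sum_k\bar a_kw^k$ is D-finite, and the coefficientwise product
of two D-finite series is D-finite (Lipshitz~\cite{Li88}). So
Theorems~\ref{t3}(ii) and~\ref{t2} apply to the measure with
$\nu(\{k\})=|a_k|^2$. Since
\[
a(t,x,\ep)^2\le\nu\big(t(x)_\ep\big)\le(2\ep t+1)^m\,a(t,x,\ep)^2,
\]
both limits equal $-I(x)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c3}]
Composing $U$ with a lattice shift and shifting $\psi_0$ changes $\ze_T$ by
a convergent deterministic sequence. So we may assume that $S$ and the
support of $\psi_0$ lie in $\Z_+^d$. With $\psi_T:=U^T\psi_0$,
\[
\sum_{T,x}\psi_T(x)z^Tw^x
=\Big(\Id-z\sum_{s\in S}U_sw^s\Big)^{-1}\sum_x\psi_0(x)w^x
\]
is a vector of rational power series. As in the previous proof,
$\sum_{T,x}|\psi_T(x)|^2z^Tw^x$ is D-finite, and it converges near the
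origin. By Theorem~\ref{t3}(ii), the space-time measure is holonomic and
$I(1,\cdot)$ is piecewise analytic.

To verify time-regularity, put $c:=\max_{s\in S}|s|$. The operator
$U^{-1}=U^*$ also has range at most~$c$. Let $E\subset\Z^d$, $T'\ge T$, and
let $E'$ be the set of lattice points at distance at most $c(T'-T)$
from~$E$. Then $\ind_E\psi_T=\ind_EU^{T-T'}\ind_{E'}\psi_{T'}$. Taking
norms, we get
\[
\pr(Z_T\in E)\le\pr(Z_{T'}\in E').
\]
This implies~\eqref{reg} whenever $(c+|\al|)\de\le\ep$. Theorem~\ref{t1}
gives the LLDP with $D=I(1,\cdot)$. The vectors $\ze_T$ are uniformly
bounded, so the LDP holds and $D$ is good.
\end{proof}

\end{document}
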